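\documentclass[a4paper,12pt]{article}
\usepackage{a4wide}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[utf8]{inputenc}
\usepackage{enumerate}
\usepackage{hyperref}

\def\E{{\mathbb E}}
\def\N{{\mathbb N}}
\def\P{{\mathbb P}}
\def\R{{\mathbb R}}
\def\cA{{\mathcal A}}
\def\cB{{\mathcal B}}
\def\cD{{\mathcal D}}
\def\cE{{\mathcal E}}
\def\cO{{\mathcal O}}
\def\cS{{\mathcal S}}
\def\eps{\varepsilon}
\def\ind{{\mathbf 1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cost}{Cost}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{The minimax cost of optimal stopping with a linear basis, with and without inner simulations}
\author{Claude}
\date{Autonomous unpublished manuscript}

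\begin{document}
\maketitle

\begin{abstract}
Least-square Monte Carlo solves an optimal stopping problem with $T$ dates by a chain of regressions on $q$ basis functions. We determine, up to logarithmic factors, how many simulated transitions are needed in the worst case to find an $\eps$-optimal stopping rule. We assume that the rewards lie in $[0,1]$ and that the true continuation values lie in the span of the basis, and nothing else on the Markov chain or the basis. With independent paths, the answer is $T^2q/\eps^2$. With inner simulations, that is, if one may simulate again from a state already generated, it is $Tq/\eps^2+T^2q/\eps$. The lower bounds hold for all adaptive algorithms. Up to logarithms, inner simulations thus divide the cost by $\min(T,1/\eps)$, and for $\eps\le 1/T$ the whole problem costs as much as $q/\eps^2$ paths, whatever the number of dates. The upper bound is attained by ordinary regressions on a suitably grown tree, and it tolerates a small uniform approximation error. A similar separation is proved for the computation of the value.
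\end{abstract}

{\bf AMS 2020:} 65C05, 60G40, 62C20, 91G60

\section{Introduction and Framework}

We study the computation of optimal stopping rules by simulation. Let $T,q\ge2$ be integers. Let $(X_t)_{0\le t\le T}$ be a Markov chain with standard Borel state spaces $E_t$, where $E_0=\{x_0\}$, and transition kernels $P_t$ from $E_t$ to $E_{t+1}$. Stopping at date $t$ pays $g_t(X_t)\in[0,1]$. The value functions $V_t$ and the continuation values $C_t$ are given by
\begin{equation}\label{eq:dp}
V_T=g_T,\qquad C_t(x)=P_tV_{t+1}(x)=\E[V_{t+1}(X_{t+1})|X_t=x],\qquad V_t=\max(g_t,C_t).
\end{equation}
We write $V_0$ for $V_0(x_0)=\sup_\tau\E[g_\tau(X_\tau)]$. Least-square Monte Carlo \cite{Car,LS,TVR} replaces each $C_t$ by a function $\theta\cdot u_t$, where $u_t:E_t\to\R^q$ is a given measurable basis. We measure the quality of the basis by
\[
\Delta_t=\min_{\theta\in\R^q}\sup_{x\in E_t}|C_t(x)-\theta\cdot u_t(x)|,\qquad \Delta^2=\sum_{t=0}^{T-1}\Delta_t^2 .
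\]

An algorithm knows the \emph{frame} $(E_t,g_t,u_t)_t$, and sees the kernels only through a simulator. One \emph{call} at a state $x\in E_t$ returns a fresh sample of $P_t(x,\cdot)$. A \emph{tree algorithm} may place each call at $x_0$ or at any state generated before, in an adaptive and randomized way. A \emph{path algorithm} is a tree algorithm that uses each generated state at most once. It therefore simulates independent paths from $x_0$, which it may abandon when it likes. The output is a stopping rule $\hat\tau$, which has no access to the simulator. Its \emph{loss} is $V_0-\E[g_{\hat\tau}(X_{\hat\tau})]$, the expectation being over the run and over an independent path $X$. Let
\[
\Cost_{\rm tree}(T,q,\eps)\quad\text{and}\quad\Cost_{\rm path}(T,q,\eps)
\]
denote the least $n$ such that, for every frame, some algorithm of the given type makes at most $n$ calls and has loss at most $\eps$ for all kernels with $\Delta=0$. Arithmetic operations are not counted.

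Our starting point is the work of Alfonsi, Lapeyre and Lelong \cite{ALL}. For a single regression, they find the asymptotically best constant number of inner simulations per outer sample. They show that the error at a given budget can be divided by at most $1+C_X/C_{Y|X}$, where $C_X$ and $C_{Y|X}$ are the costs of an outer and an inner sample. Optimal stopping is one of their motivations. There, a path costs $T$ times as much as a transition, so that a gain of order $T$ is conceivable. But there are now $T$ regressions, each of them needs its own inner simulations, and each inherits the errors of the later ones. Does any gain survive? We prove that, up to logarithmic factors and for all $\eps\le1/36$,
\begin{equation}\label{eq:intro}
\Cost_{\rm path}(T,q,\eps)\approx\frac{T^2q}{\eps^2},\qquad
\Cost_{\rm tree}(T,q,\eps)\approx\frac{Tq}{\eps^2}+\frac{T^2q}{\eps}.
\end{equation}
Only the true continuation values are assumed to be in the span. The span need not be stable under \eqref{eq:dp}, and there is no bound on the basis functions, on their moments or on the coefficients.

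The convergence of least-square Monte Carlo was proved in \cite{CLP,TVR}. The distribution-free bounds of \cite{Egl,Zan} have constants that grow exponentially with $T$, and \cite{GY} shows that the usual regressions may need a number of paths exponential in $q$. Optimal rates in the number of independent paths, for a fixed number of dates, are given in \cite{Bel1,Bel2}. The preprint \cite{Cert} compares the numbers of independent trajectories needed to learn and to certify a stopping policy. Inner simulations are used within the backward recursion in \cite{Lud,DVF}. In reinforcement learning, our tree model is called local access \cite{Yin}. Polynomial query bounds are known in that model for general control problems with a realizable optimal value function, when there are few actions \cite{Wei} or under a coverability condition \cite{MFR}. We know of no earlier result that gives the order of $\Cost_{\rm tree}$, or separates it from $\Cost_{\rm path}$.

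Several of our tools are borrowed. Tsitsiklis and Van Roy \cite{TVR} observed that exact projections under the law of the chain do not amplify errors in $L^2$. Van Roy \cite{VR} proposed to let a stopping rule determine the regression measure. Sampling according to leverage is standard for a single regression \cite{CM}. We also use optimal designs \cite{KW}, the reweighting lemma of \cite{CLM} and the sparsification theorem of \cite{BSS}. There are two new steps. The first is a way to grow a small tree on which the empirical regressions pass errors backward with constant exactly one. The second turns the resulting mean square bounds into a stopping rule without losing a power of $T$.

Section~\ref{Sec_AE} describes the regression procedure and estimates its error. Section~\ref{Sec_Main} contains the main results: Theorem~\ref{thm:rule} is the precise form of \eqref{eq:intro}, and Theorem~\ref{thm:value} deals with the value $V_0$. Section~\ref{Sec_Low} proves the lower bounds on two examples. Three technical lemmas are left to the appendix.

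\section{Assumptions and Error estimates}\label{Sec_AE}

\paragraph{Assumptions} We refer to the two conditions above as follows.
\begin{itemize}
\item[($\mathcal H$-1)] The rewards $g_t$ are measurable with values in $[0,1]$.
\item[($\mathcal H$-2)] The continuation values are in the span of the basis: $\Delta=0$.
\end{itemize}
Assumption ($\mathcal H$-1) is in force throughout. The present section does not use ($\mathcal H$-2).

We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$, and $\preceq$ for the order of symmetric matrices. Families of states are counted with multiplicity. We set $u_T=0$, $C_T=0$ and $\Delta_T=0$. With $\theta\in\R^q$ and a date $t\le T$ we associate the functions
\begin{equation}\label{eq:errors}
V_t^\theta=\max(g_t,\min(\theta\cdot u_t,1)),\quad \delta=\theta\cdot u_t-C_t,\quad d=V^\theta_t-V_t,\quad m=(V_t-C_t)\,d .
\end{equation}
We have $|d|\le1$. Where $V_t>C_t$ we have $V_t=g_t$ and so $d\ge0$, whence $0\le m\le1$. At date $T$, the functions $\delta$, $d$ and $m$ vanish.

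\subsection{The regression procedure}

The procedure has three inputs. The first is a randomized stopping time $\sigma\in\{0,\dots,T\}$: the event $\{\sigma\le t\}$ is a function of $X_0,\dots,X_t$ and of an independent random variable. The others are an accuracy $\alpha\in(0,1/3]$ and an integer $N\ge3$ such that
\begin{equation}\label{eq:N}
N\ge c_2\frac{Tq\Lambda^2}{\alpha},\qquad\text{where }\Lambda=c_1\log N .
\end{equation}
Here $c_1$ and $c_2$ are large absolute constants. The least such $N$ is $\lesssim Tq\log^2(Tq/\alpha)/\alpha$. We put
\[
\kappa=q\Lambda,\qquad \beta=\lceil 1/(\alpha\Lambda)\rceil .
\]

We need three deterministic constructions, which we take measurable. By the theorem of Kiefer and Wolfowitz \cite{KW}, states $x_1,\dots,x_M\in E_t$ always have a \emph{design}, that is, a probability vector $\lambda$ with
\begin{equation}\label{eq:KW}
u_t(x_i)u_t(x_i)^\top\preceq q\sum_j\lambda_ju_t(x_j)u_t(x_j)^\top\quad\text{for all }i.
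\end{equation}
By Lemma~\ref{lem:round}, weights $w_i\ge0$ on these states have a \emph{rounding}, that is, a family $\cD$ of copies of the $x_i$ with
\begin{equation}\label{eq:round}
\sum_iw_i(\theta\cdot u_t(x_i))^2\le\sum_{x\in\cD}(\theta\cdot u_t(x))^2\ \text{ for all }\theta,\qquad |\cD|\le9\sum_iw_i+4(q+1).
\end{equation}
The third construction is a form of leverage that a few large vectors cannot mask.

\begin{definition}\label{def:score}
Let $v_1,\dots,v_M\in\R^p$. Call $\omega\in[0,1]^M$ admissible if $\Lambda\omega_iv_iv_i^\top\preceq\sum_j\omega_jv_jv_j^\top$ for all $i$. The admissible vectors form a nonempty compact set, stable under coordinatewise maximum, so there is a largest one. Its entries are the \emph{trimming weights} of the family. With these weights and $G=\sum_j\omega_jv_jv_j^\top$, the \emph{score} of $v_i$ is
\[
h_i=\min\big(1,\inf\{h\ge0:\Lambda v_iv_i^\top\preceq hG\}\big).
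\]
\end{definition}

\paragraph{Forward pass} Simulate $N$ independent copies $(X^i,\sigma^i)$ of $(X,\sigma)$, and let $\cB_t$ be the family of the $X^i_t$ with $\sigma^i=t$. Start from $\cA_0=\cE_0=\emptyset$ and write $\cO_t=\cA_t\cup\cB_t\cup\cE_t$. For $t=0,\dots,T-1$, do the following.
\begin{enumerate}
\item Give each element $x_i$ of $\cO_t$ one successor $Y_i\sim P_t(x_i,\cdot)$. For an element of one of the $N$ paths, this is the next state of that path. The successors form $\cA_{t+1}$.
\item Let $\lambda$ be a design of $\cO_t$, and let $h_i$ be the scores of the vectors $(u_t(x_i),u_{t+1}(Y_i))\in\R^{2q}$. Let $\cD_t$ be a rounding of the weights $14\beta(h_i+\kappa\lambda_i)$ on $\cO_t$.
\item From each element of $\cD_t$, simulate $\beta$ new states, called probes. Let $\cE_{t+1}$ be a rounding of the constant weights $8/\beta$ on the probes.
\end{enumerate}

\paragraph{Backward pass} Set $\hat V_T=g_T$. For $t=T-1,\dots,0$, let $\Pi$ be the orthogonal projection of $\R^{\cO_t\cup\cD_t}$ on the restrictions of the functions $\theta\cdot u_t$. At each $x\in\cO_t\cup\cD_t$, make
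\[
K_x=1+\lfloor\Pi_{xx}/\alpha^2\rfloor
\]
fresh inner simulations $Y_x^{(k)}\sim P_t(x,\cdot)$. Set $\hat V_t=V_t^{\hat\theta_t}$, where $\hat\theta_t$ is the minimizer of least norm of
\[
\sum_{x\in\cO_t\cup\cD_t}\Big(\theta\cdot u_t(x)-\frac1{K_x}\sum_{k=1}^{K_x}\hat V_{t+1}(Y_x^{(k)})\Big)^2 .
\]
If $\cO_t$ is empty, so are $\cD_t$ and $\cE_{t+1}$, and $\hat\theta_t=0$.

\medskip
The scores in step 2 add up to at most $4\kappa$ by Lemma~\ref{lem:score}. Hence $|\cD_t|+|\cE_{t+1}|\lesssim\beta\kappa$. Since $T\beta\kappa\le2N/c_2$, we get for $c_2$ large
\begin{equation}\label{eq:sizes}
\sum_t|\cD_t|\le N,\qquad\sum_t|\cE_t|\le N,\qquad|\cO_t|\le2N .
\end{equation}
At each date there are $\lesssim\beta^2\kappa\lesssim\kappa+q/\alpha^2$ probes. There are at most $3N+q/\alpha^2$ inner simulations, because the trace of $\Pi$ is at most $q$. Therefore
\begin{equation}\label{eq:cost}
\text{the procedure makes }\lesssim TN+Tq/\alpha^2\text{ calls.}
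\end{equation}

\subsection{Propagation of the error}

The regression at date $t$ sees the error of date $t+1$ through its conditional expectation, while the regression at date $t+1$ only controls this error on a sample. A constant factor lost between the two would be raised to the power $T$. The states $\cD_t$ are there to prevent this. They are not successors of the previous date, so the error they carry is not passed backward, and it will pay for the sampling fluctuations.

We start with a pointwise inequality. For $a\in\R$, let $\bar a$ be the projection of $a$ on $[-1,1]$, and put
\[
D(a,y)=2m(y)+\tfrac12(d(y)-\bar a)^2\in[0,4].
\]

\begin{lemma}\label{lem:point}
The functions \eqref{eq:errors} satisfy $d^2+2m\le\delta^2$ and, for all $a\in\R$,
\[
2ad-a^2+D(a,\cdot)\le\delta^2-\tfrac13(\delta-a)^2 .
\]
\end{lemma}
\begin{proof}
The number $V^\theta_t$ is the projection of $\theta\cdot u_t$ on $[g_t,1]$, and $V_t$ lies in this interval. So $(\theta\cdot u_t-V^\theta_t)d\ge0$. As $\delta-d=(\theta\cdot u_t-V_t^\theta)+(V_t-C_t)$, we obtain $d(\delta-d)\ge m$, that is, $\delta^2\ge d^2+(\delta-d)^2+2m$. Since $2ad-a^2=d^2-(d-a)^2$ and $|d-\bar a|\le|d-a|$,
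\[
2ad-a^2+D(a,\cdot)\le\delta^2-(\delta-d)^2-\tfrac12(d-a)^2 .
\]
We conclude with $(x+y)^2\le3(x^2+y^2/2)$.
\end{proof}

The next lemma is the core of the proof. What matters is the coefficient $1$ in front of $\sum_i\delta(Y_i)^2$, and the fact that the weights in $B$ have total mass at most $5\kappa$.

\begin{lemma}\label{lem:key}
Let $t<T$ and $x_1,\dots,x_M\in E_t$ with $M\le2N$, and let $\lambda$ be a design of these states. Let $Y_i\sim P_t(x_i,\cdot)$ be independent, and let $h_i$ be the scores of the vectors $v_i=(u_t(x_i),u_{t+1}(Y_i))$. With probability at least $1-N^{-3}$, the following holds for all $\vartheta,\theta\in\R^q$. If $a_i=\vartheta\cdot u_t(x_i)$, and if $\delta,d,D$ are associated with $\theta$ at date $t+1$, then
\begin{equation}\label{eq:key}
\sum_i\big(2a_iP_td(x_i)-a_i^2\big)+F\le\sum_i\delta(Y_i)^2+6B+7\sqrt{\kappa B}+N\Delta_{t+1}^2+\frac{10}N,
\end{equation}
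where
\[
B=\sum_i(h_i+\kappa\lambda_i)a_i^2,\qquad
F=\sup_{z\ge0}\Big(\sum_i\int\min(D(a_i,y),z)\,P_t(x_i,dy)-4\kappa z\Big)\ge0 .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: a second sample.} Let $Y'=(Y_i')$ be an independent copy of $Y=(Y_i)$. Primes denote quantities evaluated at $Y_i'$, and we write $u_i=u_t(x_i)$. Apply Definition~\ref{def:score} to the $2M$ vectors $v_i,v_i'$ together. This gives weights $\omega_i,\omega_i'$, a matrix $G$ and scores $k_i,k_i'$. By Lemma~\ref{lem:score},
\begin{equation}\label{eq:k}
k_i\le h_i,\qquad 1-\omega_i\le k_i,\qquad1-\omega_i'\le k_i',\qquad\sum_i(k_i+k_i')\le4\kappa .
\end{equation}
Choose $\theta^\star$ and a function $\chi$ with $|\chi|\le1$ such that $\theta^\star\cdot u_{t+1}-C_{t+1}=\Delta_{t+1}\chi$. Put $w_i=(v_i,\chi(Y_i))\in\R^{2q+1}$ and
\[
\tilde G=\diag(G,N),\quad H=\sum_i(k_i+k_i'+\kappa\lambda_i)u_iu_i^\top,\quad
\tilde w_i=\sqrt{\omega_i}\,\tilde G^{-1/2}w_i,\quad\tilde u_i=H^{-1/2}u_i .
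\]
Inverses are taken on the ranges of $\tilde G$ and $H$, which contain $\sqrt{\omega_i}w_i$ and $u_i$ respectively. From Lemma~\ref{lem:score}(i), from \eqref{eq:KW} and from $w_iw_i^\top\preceq2\diag(v_iv_i^\top,1)$, we get
\begin{equation}\label{eq:norms}
\begin{gathered}
|\tilde w_i|^2\le\frac{k_i}\Lambda+\frac1N\le\frac2\Lambda,\qquad
\sum_i(\tilde w_i\tilde w_i^\top+\tilde w_i'\tilde w_i'^\top)\preceq8I,\\
|\tilde u_i|^2\le\frac1\Lambda,\qquad\sum_i(k_i+k_i')\tilde u_i\tilde u_i^\top\preceq I .
\end{gathered}
\end{equation}
The first bound also holds with primes.

\emph{Step 2: three matrix sums.} Consider the three families of matrices
\[
A_i=\tilde w_i'\tilde w_i'^\top-\tilde w_i\tilde w_i^\top,\qquad
A_i=\tilde u_i\big(\sqrt{\omega_i'}\tilde w_i'-\sqrt{\omega_i}\tilde w_i\big)^\top,\qquad
A_i=(k_i'-k_i)\tilde u_i\tilde u_i^\top .
\]
By \eqref{eq:norms}, we have $\sum A_i^2\preceq(32/\Lambda)I$ for the first and $\sum A_i^2\preceq I/\Lambda$ for the third. For the second, $\sum A_i^\top A_i\preceq(16/\Lambda)I$ and
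\[
\sum_iA_iA_i^\top\preceq\sum_i\Big(\frac{2(k_i+k_i')}\Lambda+\frac4N\Big)\tilde u_i\tilde u_i^\top\preceq\frac{10}\Lambda I .
\]
Exchanging $Y_i$ and $Y_i'$ preserves the law of $(Y,Y')$ and the matrices $\tilde G$ and $H$, and it changes the sign of $A_i$ only. Hence $\sum A_i$ has the law of $\sum\epsilon_iA_i$, with independent uniform signs $\epsilon_i$. For fixed $p_1\times p_2$ matrices such that $\sum A_iA_i^\top$ and $\sum A_i^\top A_i$ have norm at most $s^2$, \cite[Theorem~1.5]{Tro} gives $\P(\|\sum\epsilon_iA_i\|\ge\eta)\le(p_1+p_2)\exp(-\eta^2/(2s^2))$. We take $\eta=1/40$ and $s^2=32/\Lambda$. For $c_1$ large, the event $\Omega_0$ that the three sums $\sum A_i$ have norm at most $\eta$ then has probability at least $1-N^{-5}$.

\emph{Step 3: comparison of the two samples on $\Omega_0$.} Let $\zeta=(-\vartheta,\theta-\theta^\star,\Delta_{t+1})$, so that $\psi_i:=\delta(Y_i)-a_i=\zeta\cdot w_i$. Put
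\[
\Psi=\sum_i\omega_i\psi_i^2,\qquad\Psi'=\sum_i\omega_i'\psi_i'^2,\qquad\Xi=\zeta^\top\tilde G\zeta,\qquad Q=\vartheta^\top H\vartheta .
\]
On $\Omega_0$ we have
\[
|\Psi'-\Psi|\le\eta\Xi,\qquad\sum_ia_i(\omega_i'\psi_i'-\omega_i\psi_i)\le\eta\sqrt{Q\Xi},\qquad\sum_i(k_i'-k_i)a_i^2\le\eta Q .
\]
The last inequality and $k_i\le h_i$ give $Q\le2B+\eta Q$, so $Q\le3B$. Next,
\begin{align*}
\Xi&=\sum_i\omega_i\big(\psi_i-\Delta_{t+1}\chi(Y_i)\big)^2+\sum_i\omega_i'\big(\psi_i'-\Delta_{t+1}\chi(Y_i')\big)^2+N\Delta_{t+1}^2\\
&\le2(\Psi+\Psi')+9N\Delta_{t+1}^2\le4\Psi'+2\eta\Xi+9N\Delta_{t+1}^2,
\end{align*}
so $\Xi\le5\Psi'+10N\Delta^2_{t+1}$. Expanding $\delta=a+\psi$ and using $\omega_i'-\omega_i\le k_i$, we find
\begin{equation}\label{eq:compare}
\sum_i\omega_i'\delta(Y_i')^2-\sum_i\omega_i\delta(Y_i)^2\le Q+2\eta\sqrt{Q\Xi}+\eta\Xi\le2Q+\tfrac14\Psi'+N\Delta_{t+1}^2 .
\end{equation}
At $Y_i'$, we combine Lemma~\ref{lem:point}, with weight $\omega_i'$, and the bound $2ad-a^2\le2|a|$, with weight $1-\omega_i'\le k_i'$. This gives, for all $z\ge0$,
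\[
2a_id(Y_i')-a_i^2+\min(D(a_i,Y_i'),z)-k_i'z\le\omega_i'\big(\delta(Y_i')^2-\tfrac13\psi_i'^2\big)+2k_i'|a_i| .
\]
We sum over $i$ and use \eqref{eq:k}, \eqref{eq:compare} and $\sum k_i'|a_i|\le\sqrt{4\kappa Q}$. The result is
\begin{multline}\label{eq:ghost}
\sum_i\big(2a_id(Y_i')-a_i^2+\min(D(a_i,Y_i'),z)\big)-4\kappa z\\
\le\sum_i\delta(Y_i)^2+6B+7\sqrt{\kappa B}+N\Delta_{t+1}^2 .
\end{multline}

\emph{Step 4: integration.} By Markov's inequality, $\P(\Omega_0^c|Y)\le N^{-2}$ with probability at least $1-N^{-3}$. Fix such a $Y$, and then $\vartheta,\theta,z$. The right side of \eqref{eq:ghost} is nonnegative and does not depend on $Y'$. The left side never exceeds $5M\le10N$, since $2ad-a^2\le1$. We integrate over $Y'$ and take the supremum over $z$ to obtain \eqref{eq:key}.
\end{proof}

We can now bound the error at the date $\sigma$, and the total cost of the wrong decisions to continue from that date on.

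\begin{proposition}\label{prop:pass}
Assume ($\mathcal H$-1) and \eqref{eq:N}, and let $(X,\sigma)$ be independent of the run of the procedure. For all $z>0$,
\begin{align}
\P\big(|\hat V_\sigma-V_\sigma|(X_\sigma)>z\big)&\lesssim\frac{\alpha^2+\Delta^2}{z^2}+\frac{T\kappa}N,\label{eq:stop}\\
\E\Big[\sum_{t=\sigma}^{T-1}(V_t-C_t)(X_t)\ind_{\{(\hat V_t-g_t)(X_t)>z\}}\Big]&\lesssim\frac{\alpha^2+\Delta^2}{z}+\frac{T\kappa}N.\label{eq:cont}
\end{align}
If $\sigma=0$, then $\E[(\hat V_0(x_0)-V_0)^2]\lesssim\alpha^2+\Delta^2$.
\end{proposition}
\begin{proof}
\emph{Step 1: a good event.} Reveal the forward pass date by date. Since $\sigma$ is a stopping time, the successors of $\cO_t$ are, given the past, independent with laws $P_t(x,\cdot)$. The same holds for the probes given $\cD_t$. Let $\Omega_1$ be the event that, for every $t<T$, the conclusion of Lemma~\ref{lem:key} holds for $\cO_t$, and the conclusion of Lemma~\ref{lem:vc} holds for each of the following four samples: the successors $\cA_{t+1}$ and the probes from $\cD_t$, with their conditional laws; the $X_t^i$ with $\sigma^i=t$; the $X^i_t$ with $\sigma^i<t$. This event depends only on the forward pass, and $\P(\Omega_1^c)\le5TN^{-3}\le N^{-2}$.

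Let $\delta_t,d_t,m_t$ be the functions \eqref{eq:errors} for $\hat\theta_t$, and put
\[
W_t=\sum_{\cA_t\cup\cE_t}\delta_t^2,\qquad R_t=\sum_{\cB_t}\delta_t^2,\qquad Z_t=\sum_{\cD_t}\delta_t^2,\qquad\Sigma_t=\sum_{x\in\cO_t}\Var_x(V_{t+1}),
\]
where $\Var_x$ is the variance under $P_t(x,\cdot)$. These variables are bounded, and $W_0=W_T=0$.

\emph{Step 2: one regression.} We work on $\Omega_1$. Let $\E_t$ be the expectation given the forward pass and the inner simulations of the dates after $t$. As vectors indexed by $\cO_t\cup\cD_t$,
\[
\delta_t=a+\Pi\xi-r,\qquad a=\Pi P_td_{t+1},\qquad r=(I-\Pi)C_t .
\]
Here $|r|^2\le3N\Delta_t^2$, and under $\E_t$ the $\xi_x$ are independent and centered, with variances $\Var_x(\hat V_{t+1})/K_x$. Since $\Pi_{xx}/K_x\le\alpha^2$,
\begin{equation}\label{eq:pyth}
\E_t[W_t+R_t+Z_t]\le|a|^2+|r|^2+\alpha^2\sum_{x\in\cO_t\cup\cD_t}\Var_x(\hat V_{t+1}).
\end{equation}
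We split $|a|^2=\sum_x(2a_xP_td_{t+1}(x)-a_x^2)$ between $\cO_t$ and $\cD_t$.

The vector $a$ is the restriction of some $\vartheta\cdot u_t$, so \eqref{eq:key} applies on $\cO_t$. Write $F_t$ for the corresponding $F$. We have $6B+7\sqrt{\kappa B}\le7\beta B+13\kappa/\beta$. The choice of $\cD_t$ and the identity $a=\E_t[\delta_t]+r$ give $7\beta B\le\frac12\sum_{\cD_t}a^2\le\E_t[Z_t]+|r|^2$. Hence
\begin{equation}\label{eq:partO}
\sum_{\cO_t}(2aP_td_{t+1}-a^2)\le\sum_{\cA_{t+1}}\delta_{t+1}^2-F_t+\E_t[Z_t]+|r|^2+\frac{13\kappa}\beta+N\Delta_{t+1}^2+\frac{10}N .
\end{equation}

On $\cD_t$ we use $2aP_td-a^2\le P_t(d^2)$. Let $f$ be in the span of $u_{t+1}$ with $|\delta_{t+1}-f|\le\Delta_{t+1}$. We apply Lemma~\ref{lem:vc} to the probes and the sets $\{|d_{t+1}|>z\}$, and integrate against $2z\,dz$ on $[0,1]$. With $|d_{t+1}|\le|\delta_{t+1}|$, the choice of $\cE_{t+1}$ and \eqref{eq:sizes}, we get
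\begin{align}
\sum_{\cD_t}P_t(d_{t+1}^2)&\le\frac2\beta\sum_{\rm probes}\delta_{t+1}^2+\frac\kappa\beta
\le\frac12\sum_{\cE_{t+1}}f^2+4N\Delta_{t+1}^2+\frac\kappa\beta\notag\\
&\le\sum_{\cE_{t+1}}\delta_{t+1}^2+5N\Delta_{t+1}^2+\frac\kappa\beta.\label{eq:partD}
\end{align}

Finally, $z=4$ in the definition of $F_t$ gives $\sum_{\cO_t}\Var_x(d_{t+1})\le2(F_t+16\kappa)$. The last sum in \eqref{eq:pyth} is therefore at most $|\cD_t|+2\Sigma_t+4F_t+64\kappa$. We insert this, \eqref{eq:partO} and \eqref{eq:partD} in \eqref{eq:pyth}. The term $\E_t[Z_t]$ cancels and $4\alpha^2\le1/2$, so
\begin{multline}\label{eq:onestep}
\E_t[W_t+R_t]+\tfrac12F_t\le W_{t+1}+6N(\Delta_t^2+\Delta_{t+1}^2)+\frac{14\kappa}\beta+\frac{10}N\\
+\alpha^2\big(|\cD_t|+2\Sigma_t+64\kappa\big).
\end{multline}

\emph{Step 3: summation over the dates.} Since $C_t\le V_t\le1$,
\[
\Var_x(V_{t+1})=P_t[(1-V_{t+1})^2](x)-(1-C_t(x))^2\le P_t[(1-V_{t+1})^2](x)-(1-V_t(x))^2 .
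\]
Thus $\E[\Sigma_t]\le\E\sum_{\cO_{t+1}}(1-V_{t+1})^2-\E\sum_{\cO_t}(1-V_t)^2$, and $\sum_t\E[\Sigma_t]\le2N$. By \eqref{eq:N}, we have $T\kappa\le N$, and both $T\kappa/\beta$ and $T/N$ are at most $N\alpha^2$. We multiply \eqref{eq:onestep} by $\ind_{\Omega_1}$, take expectations and sum over $t$. The terms $W_t$ telescope, and
\begin{equation}\label{eq:energy}
\E\Big[\ind_{\Omega_1}\sum_{t<T}(R_t+F_t)\Big]\lesssim N(\alpha^2+\Delta^2).
\end{equation}
If $\sigma=0$, then $R_0\ge N(\hat V_0(x_0)-V_0)^2$. As $\P(\Omega_1^c)\le\alpha^2$, the last claim follows.

\emph{Step 4: back to the law of the chain.} Let $\P'$ and $\E'$ refer to $(X,\sigma)$, the run being fixed. On $\Omega_1$ we have $N\,\P'(\sigma=t,|d_t(X_t)|>z)\le2R_t/z^2+\kappa$ for $t<T$. With \eqref{eq:energy} and $d_T=0$, this gives \eqref{eq:stop}.

For \eqref{eq:cont}, let
\[
f_t=(V_t-C_t)\ind_{\{\hat V_t-g_t>z\}}=\int_0^1\ind_{\{V_t-C_t>s,\ d_t>z\}}\,ds .
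\]
We have $zf_t\le\min(m_t,z)$, and $2m_t$ is bounded by $\delta_t^2$ and by $D$. Integrating the inequalities of Lemma~\ref{lem:vc} over $s$, we get on $\Omega_1$
\begin{align*}
N\,\E'[f_t(X_t)\ind_{\{\sigma=t\}}]&\le2\sum_{\cB_t}f_t+\kappa\le R_t/z+\kappa,\\
N\,\E'[f_t(X_t)\ind_{\{\sigma<t\}}]&\le2\sum_{\cA_t}f_t+\kappa\le4\sum_{\cO_{t-1}}P_{t-1}f_t+3\kappa\le4F_{t-1}/z+19\kappa\qquad(t\ge1).
\end{align*}
Outside $\Omega_1$, we use $\sum_{t<T}\E'[(V_t-C_t)(X_t)]=V_0-\E'[g_T(X_T)]\le1$. Now \eqref{eq:cont} follows from \eqref{eq:energy}.
\end{proof}

\section{Main results}\label{Sec_Main}

\subsection{The cost of a stopping rule}

\begin{theorem}\label{thm:rule}
Let $T,q\ge2$ and $0<\eps\le1/36$. The worst-case costs under ($\mathcal H$-1) and ($\mathcal H$-2) satisfy
\begin{align}
\frac{Tq}{\eps^2}+\frac{T^2q}\eps\ \lesssim\ \Cost_{\rm tree}(T,q,\eps)\ &\lesssim\ \frac{Tq}{\eps^2}\log^5T+\frac{T^2q}\eps\log^6\frac{Tq}\eps,\label{eq:tree}\\
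\frac{T^2q}{\eps^2}\ \lesssim\ \Cost_{\rm path}(T,q,\eps)\ &\lesssim\ \frac{T^2q}{\eps^2}\log\frac{Tq}\eps.\label{eq:path}
\end{align}
Moreover, there is an absolute constant $c_0>0$ such that the algorithm giving the upper bound in \eqref{eq:tree} still has loss at most $\eps$ when ($\mathcal H$-2) is weakened to $\Delta\le c_0\eps/\log^2T$.
\end{theorem}

One run of the procedure does not suffice for our proof. The bound \eqref{eq:stop} concerns a stopping time chosen before the run, whereas a rule built from $\hat V$ tends to stop precisely where $\hat V$ is too low. We therefore keep, along each path, a list of candidate dates, and let successive runs strike dates off the list. Each run checks the $i$-th remaining candidate with probability proportional to $1/i$. A logarithmic number of runs then brings a good date to the head of the list.

\begin{proof}
The lower bounds are Proposition~\ref{prop:low}.

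The upper bound in \eqref{eq:path} is the standard one for empirical maximization. Under ($\mathcal H$-2), the rules $\min\{t:g_t(X_t)\ge\theta_t\cdot u_t(X_t)\}$, with $\theta_t\in\R^q$, include an optimal one. On $M$ paths they produce at most $(M+1)^{T(q+1)}$ vectors of rewards, by the counting bound recalled in the proof of Lemma~\ref{lem:vc}. By symmetrization and the maximal inequality for finitely many sub-Gaussian variables, the rule with the best empirical reward has loss $\lesssim(Tq\log(M+1)/M)^{1/2}$. It costs $TM$ calls.

We turn to the upper bound in \eqref{eq:tree}.

\emph{Step 1: the rule.} Let $\alpha\in(0,1/16]$, and assume $\Delta\le\alpha$. Put $L=\lceil\log_2(2T)\rceil$ and $k^\star=\lceil\log_2(1/\alpha)\rceil$, and let $N\ge3$ be the least integer satisfying \eqref{eq:N}. Then $k^\star\alpha\le1/3$ and $T\kappa/N\le\alpha/\Lambda\le\alpha/k^\star$. There are $Lk^\star$ rounds. Round $j$ belongs to stage $k=\lceil j/L\rceil$, and we put
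\[
\eta_j=2^kL\alpha,\qquad b_j=2(\eta_1+\dots+\eta_j),\qquad b_0=0 .
\]
Round $j$ runs the procedure with fresh simulations and inputs $(\sigma_j,k\alpha,N)$, and returns functions $\hat V^j_t$. Along a path $X$, put
\[
\gamma_t=(V_t-g_t)(X_t),\qquad\hat\gamma_t^j=(\hat V_t^j-g_t)(X_t)\qquad(t<T),
\]
and $\gamma_t=\hat\gamma^j_t=0$ for all integers $t\ge T$. The lists of candidates are
\[
I_0=\{0,1,2,\dots\},\qquad I_j=\{t\in I_{j-1}:\hat\gamma_t^j\le b_j-\eta_j\}.
\]
To define $\sigma_j$, draw an independent rank, equal to $i\in\{1,\dots,T\}$ with probability $1/(2iL)$, and to $0$ with the remaining probability. The latter is at least $1/2$, because $\sum_{i\le T}1/i\le L$. For rank $0$, set $\sigma_j=0$. For rank $i\ge1$, let $\sigma_j$ be the minimum of $T$ and the $i$-th smallest element of $I_{j-1}$. Given the earlier rounds, this is a randomized stopping time. The output is the stopping rule $\hat\tau=\min I_{Lk^\star}\le T$.

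Since $V_t(X_t)+\sum_{s<t}(V_s-C_s)(X_s)$ is a martingale, the loss of $\hat\tau$ is
\begin{equation}\label{eq:loss}
\E\Big[\sum_{t<\hat\tau}(V_t-C_t)(X_t)\Big]+\E[\gamma_{\hat\tau}].
\end{equation}

\emph{Step 2: continuing too long.} If $t<\hat\tau$, then $\hat\gamma_t^j>b_j-\eta_j\ge\eta_j$ for some $j$. We have $\sigma_j=0$ on an independent event of probability at least $1/2$. So \eqref{eq:cont}, applied conditionally on the earlier rounds, shows that the first term of \eqref{eq:loss} is
\[
\lesssim L\sum_{k=1}^{k^\star}\Big(\frac{k^2\alpha^2}{2^kL\alpha}+\frac\alpha{k^\star}\Big)\lesssim L\alpha .
\]

\emph{Step 3: bad rounds are rare.} Say that round $j$ \emph{errs} at $t$ if $|\hat\gamma_t^j-\gamma_t|>\eta_j$. Call the round \emph{good} for the path $X$ if, for every $n\ge1$, it errs at no more than $n/8$ of the first $n$ elements of $I_{j-1}$. Errors only occur at dates $t<T$. For a bad round, we thus have
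\[
\sum_{i=1}^T\frac1i\ind_{\{\text{round $j$ errs at the $i$-th element of }I_{j-1}\}}>\frac18 .
\]
The expectation of this sum is at most $2L\,\P(|\hat V^j_{\sigma_j}-V_{\sigma_j}|(X_{\sigma_j})>\eta_j)$. By \eqref{eq:stop}, the probability $p_k$ that stage $k$ contains a bad round satisfies
\begin{equation}\label{eq:pk}
p_k\lesssim L^2\Big(\frac{k^2\alpha^2}{4^kL^2\alpha^2}+\frac\alpha{k^\star}\Big)=\frac{k^2}{4^k}+\frac{L^2\alpha}{k^\star}.
\end{equation}

\emph{Step 4: good rounds make progress.} Call a date $t$ \emph{$j$-safe} if $\gamma_t\le b_j$. If round $j$ does not err at $t\in I_{j-1}$, then
\[
t\text{ is $(j-1)$-safe}\ \Longrightarrow\ t\in I_j\ \Longrightarrow\ t\text{ is $j$-safe}.
\]
Let $n_j$ be the least $n\ge1$ such that at least half of the first $n$ elements of $I_j$ are $j$-safe. All dates $t\ge T$ are safe, so $n_j\le2T$. We claim that
\begin{equation}\label{eq:progress}
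n_j\le\max(1,n_{j-1}/4)\quad\text{if round $j$ is good.}
\end{equation}
Let $n=n_{j-1}$, and let $e\le n/8$ be the number of errors among the first $n$ elements of $I_{j-1}$. Those of these $n$ elements that survive form an initial segment of $I_j$. This segment has at least $n/2-e$ elements, and at most $e$ of them are not $j$-safe. If $e=0$, then $n_j=1$. If $e\ge1$, the segment has at least $3e$ elements, and at least half of the first $2e$ are $j$-safe. Then $n_j\le2e\le n/4$, which proves \eqref{eq:progress}.

Since $4^L\ge2T$, a stage with no bad round ends with $n_j=1$, which means that $\min I_j$ is $j$-safe. A good round never errs at the head of the list, so this date stays at the head as long as the rounds are good. Let $\bar k$ be the last stage with a bad round, and $\bar k=0$ if there is none. If $\bar k<k^\star$, we have shown that
\[
\gamma_{\hat\tau}\le b_{L(\bar k+1)}\le2^{\bar k+3}L^2\alpha .
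\]
The bound $\gamma_{\hat\tau}\le2^{\bar k+3}L^2\alpha$ also holds if $\bar k=k^\star$, because $\gamma_{\hat\tau}\le1$. With \eqref{eq:pk}, we obtain
\[
\E[\gamma_{\hat\tau}]\le8L^2\alpha+\sum_{k=1}^{k^\star}\min(1,2^{k+3}L^2\alpha)\,p_k\lesssim L^2\alpha .
\]

\emph{Step 5: the cost.} The loss \eqref{eq:loss} is thus at most $c_3L^2\alpha$ for an absolute constant $c_3\ge1$, and we take $\alpha=\eps/(c_3L^2)$. By \eqref{eq:cost}, the number of calls is
\[
\lesssim L\sum_{k=1}^{k^\star}\Big(\frac{Tq}{k^2\alpha^2}+TN\Big)\lesssim L^5\,\frac{Tq}{\eps^2}+L^3\,\frac{T^2q}\eps\log^3\frac{Tq}\eps .
\]
This gives \eqref{eq:tree}. We only used $\Delta\le\alpha$, which gives the last statement.
\end{proof}

\begin{remark}
Up to logarithms, $\Cost_{\rm path}/\Cost_{\rm tree}$ is of order $\min(T,1/\eps)$. The gain of order $T$ suggested by the one-period bound of \cite{ALL} is therefore reached for $\eps\lesssim1/T$. For coarser accuracies, the cost is dominated by the search for rare states at which a decision has to be taken.
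\end{remark}

\subsection{The cost of the value}

For the value, a single run is enough, and the term in $\eps^{-2}$ carries no logarithm.

\begin{theorem}\label{thm:value}
Assume ($\mathcal H$-1), and let $T,q\ge2$ and $0<\eps\le1/3$.
\begin{enumerate}[(i)]
\item There is a tree algorithm that makes $\lesssim Tq/\eps^2+(T^2q/\eps)\log^2(Tq/\eps)$ calls and returns a number $\hat v$ with $\E[(\hat v-V_0)^2]\lesssim\eps^2+\Delta^2$ for all kernels.
\item There is an absolute constant $c_4>0$ with the following property. If $Tq\ge1/c_4$ and $\eps\le c_4/\log(Tq)$, then for some frame, every path algorithm with $\E[(\hat v-V_0)^2]\le\eps^2$ for all kernels satisfying ($\mathcal H$-2) needs a budget of $\gtrsim T^2q/(\eps^2\log(Tq))$ calls.
\end{enumerate}
\end{theorem}
\begin{proof}
For (i), apply Proposition~\ref{prop:pass} and \eqref{eq:cost} with $\sigma=0$, $\alpha=\eps$ and the least $N$ satisfying \eqref{eq:N}. Statement (ii) is Proposition~\ref{prop:lowvalue}.
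\end{proof}

\section{Lower bounds}\label{Sec_Low}

\subsection{Two examples}

Both examples have finite state spaces. They contain a state \emph{win} with reward $1$ and a state \emph{lose} with reward $0$. From either of them the chain moves to \emph{lose}, so $C_t$ vanishes there. They also contain $J$ \emph{arms}. To \emph{resolve} arm $j$ is to move to \emph{win} with probability $1/2+bs_j$, and to \emph{lose} otherwise. The number $b\in(0,1/2]$ is known and the vector $s\in[-1,1]^J$ is not. We take $g_0=0$.

\paragraph{Slow arms} Here $J=q$ and $X_1$ is a uniformly chosen arm. At each step, an arm is resolved with probability $1/T$, and otherwise the chain stays at this arm. The reward at an arm is $1/2$ at dates $1$ and $T$, and $0$ in between. The basis consists of the indicators of the arms, and of a constant at date $0$, so ($\mathcal H$-2) holds. We have
\[
C_1(j)=\tfrac12+b's_j,\qquad b'=b\big(1-(1-1/T)^{T-1}\big)\ge b/2 .
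\]

\paragraph{Late arms} Let $S=\{\lceil T/2\rceil,\dots,T-1\}$ and $p\in(0,1]$. There are $q-1$ arms at each date of $S$, so that $J=|S|(q-1)\ge Tq/6$. The chain starts in a waiting state with reward $0$. If it is waiting at date $t-1$, with $t\in S$, it jumps to a uniformly chosen arm of date $t$ with probability
\[
\frac{p}{|S|-p\,\#\{t'\in S:t'<t\}} .
\]
Otherwise it keeps waiting. Each arm is thus reached with probability $p/J$. An arm has reward $1/2$ and is resolved at the next step. The basis at date $t$ consists of the indicators of the waiting state and of the arms of that date, so ($\mathcal H$-2) holds. We have
\begin{equation}\label{eq:V0}
V_0=\frac p2+\frac{pb}J\sum_{j=1}^J\max(s_j,0).
\end{equation}

\subsection{Stopping rules}

\begin{proposition}\label{prop:low}
For $T,q\ge2$ and $0<\eps\le1/36$, the lower bounds in \eqref{eq:tree} and \eqref{eq:path} hold.
\end{proposition}
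\begin{proof}
We use Assouad's method. Take $s$ uniform on $\{-1,1\}^J$ and $b\le1/4$. In both examples, the history leading to the first visit of arm $j$ is deterministic. Put $\hat s_j=1$ if the output rule follows this history and continues at the arm, and $\hat s_j=-1$ otherwise. Let $\rho$ be the expected fraction of indices with $\hat s_j\ne s_j$. The average loss is at least $b\rho/2$ for slow arms, and at least $pb\rho$ for late arms.

Let $\P_s$ be the law of the run of an algorithm with at most $n$ calls, and let $s^j$ be $s$ with its $j$-th sign reversed. Let $\overline{\rm TV}$ and $\overline{\rm KL}$ be the averages over $s$ and $j$ of the total variation distance and of the Kullback--Leibler divergence between $\P_s$ and $\P_{s^j}$. Pairing $s$ with $s^j$ gives $\rho\ge(1-\overline{\rm TV})/2$, and Pinsker's inequality gives $\overline{\rm TV}\le(\overline{\rm KL}/2)^{1/2}$. So $\rho\ge1/4$ as soon as $\overline{\rm TV}\le1/2$ or $\overline{\rm KL}\le1/2$. By the chain rule, the divergence between $\P_s$ and $\P_{s^j}$ is the expected number of calls at arm $j$, multiplied by the divergence of one such call. The latter is at most $16b^2$ for a late arm, and at most $16b^2/T$ for a slow arm.

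For slow arms, take $b=9\eps$. Then $\overline{\rm KL}\le16b^2n/(Tq)$. If $n\le Tq/(32b^2)$, the average loss is at least $b/8>\eps$. Hence $\Cost_{\rm tree}\gtrsim Tq/\eps^2$.

For late arms, take first $b=1/4$ and $p=17\eps\le1/2$. Any call produces an arm with probability at most $2p/|S|$. The runs under $s$ and $s^j$ can be coupled so as to agree until arm $j$ is produced. Therefore $\overline{\rm TV}\le2pn/(|S|J)$. If $n\le|S|J/(4p)$, the average loss is at least $p/16>\eps$. Hence $\Cost_{\rm tree}\gtrsim T^2q/\eps$.

Finally, take late arms with $p=1$ and $b=5\eps$, and a path algorithm. Each call at an arm is preceded by its own chain of at least $T/2$ calls. So there are at most $2n/T$ calls at arms, and $\overline{\rm KL}\le32b^2n/(TJ)$. If $n\le TJ/(64b^2)$, the average loss is at least $b/4>\eps$. Hence $\Cost_{\rm path}\gtrsim T^2q/\eps^2$.
\end{proof}

\subsection{The value}

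By \eqref{eq:V0}, estimating $V_0$ amounts to estimating a nonsmooth functional of $s$. We use the moment matching method of \cite{LNS,CL}.

\begin{proposition}\label{prop:lowvalue}
Statement (ii) of Theorem~\ref{thm:value} holds for the example of late arms with $p=1$.
\end{proposition}
\begin{proof}
Paths are deterministic before date $\lceil T/2\rceil$, and a path algorithm with $n$ calls brings at most $M=\lfloor2n/T\rfloor$ of them to that date. Such an algorithm can therefore be run from $M$ independent complete paths.

Let $k$ be the least even integer with $k\ge\log_2(4J)$. By \cite[Lemma~1]{CL} and Bernstein's theorem on the polynomial approximation of $|x|$, there are symmetric probability measures $\nu_0,\nu_1$ on $[-1,1]$, with the same moments up to order $k$, such that
\[
\iota:=\int\max(x,0)\,(\nu_1-\nu_0)(dx)\gtrsim1/k .
\]
Put $b=16\eps/\iota$. For $c_4$ small, we have $b\le1/2$ and $4/(J\iota^2)\le1/10$. Under the priors $\nu_0^{\otimes J}$ and $\nu_1^{\otimes J}$ on $s$, the means of $V_0$ differ by $16\eps$, and its variance is at most $b^2/(4J)$. By Chebyshev's inequality, $|V_0-\E V_0|\ge4\eps$ has probability at most $1/10$, and $|\hat v-V_0|\ge4\eps$ has probability at most $1/16$. So $\hat v$ yields a test between the two priors with both errors below $1/6$. The total variation distance between the two laws of the $M$ paths must then exceed $2/3$.

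Condition on the arms reached by the paths, whose law does not depend on $s$, and let $M_j$ be the number of visits to arm $j$. Code the outcomes at this arm by signs $y_i$. Their density with respect to uniform signs is $\int\prod_i(1+2bxy_i)\,\nu(dx)$, with $\nu=\nu_0$ or $\nu_1$. We expand the product in the orthonormal monomials. The terms of degree at most $k$ agree, so the total variation distance at arm $j$ is at most $(\sum_{l>k}\binom{M_j}l(4b^2)^l)^{1/2}$. The arms are conditionally independent, and $\E\binom{M_j}l\le(M/J)^l/l!$. The total distance is thus at most
\[
J\Big(\sum_{l>k}\frac{\mu^l}{l!}\Big)^{1/2},\qquad\mu=\frac{4b^2M}J .
\]
If $\mu\le k/(4\mathrm e)$, this is at most $J2^{-k}\le1/4$, a contradiction. Hence $n\ge TM/2\gtrsim TJk/b^2\gtrsim TJ/(k\eps^2)$, which is the claim.
\end{proof}

\section{Conclusion}

For bounded rewards and a basis that spans the continuation values, we have found the worst-case simulation cost of an $\eps$-optimal stopping rule, jointly in $T$, $q$ and $\eps$ and up to logarithmic factors. Inner simulations change the order of this cost. Independent paths pay for the $Tq$ unknown coefficients with $Tq/\eps^2$ whole paths. When $\eps\le1/T$, a tree pays for them with about as many single transitions. In our procedure, the number of inner simulations at a state is proportional to its leverage, and no variance has to be estimated.

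These are worst-case results on the number of simulator calls. The constants are large, and we have not tested the procedure numerically. We do not know whether some power of $\log T$ is needed in \eqref{eq:tree}, nor whether the cost in Theorem~\ref{thm:value}(i) is optimal among tree algorithms that only compute the value.

\appendix
\section{Technical results}

The first lemma collects the properties of the scores of Definition~\ref{def:score}.

\begin{lemma}\label{lem:score}
The trimming weights and the scores of $v_1,\dots,v_M\in\R^p$ have the following properties.
\begin{enumerate}[(i)]
\item $1-\omega_i\le h_i$ and $\Lambda\omega_iv_iv_i^\top\preceq h_iG$ for all $i$.
\item $\sum_ih_i\le2p\Lambda$.
\item Adding vectors to the family does not increase the scores of the original vectors.
\end{enumerate}
\end{lemma}
\begin{proof}
If $h_i=1$, then (i) follows from admissibility. If $h_i<1$, then $\Lambda v_iv_i^\top\preceq h_iG$, so raising $\omega_i$ to $1$ preserves admissibility. Hence $\omega_i=1$, and (i) holds again.

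By \cite[Lemma~1]{CLM}, some admissible vector has at most $p\Lambda$ entries different from $1$. The same is then true of the largest one, and these indices contribute at most $p\Lambda$ to $\sum h_i$. For the other indices, $h_i=\Lambda\omega_iv_i^\top G^{-1}v_i$, with the inverse taken on the range of $G$. These terms add up to at most $\Lambda\,{\rm rank}(G)\le p\Lambda$, which gives (ii).

An admissible vector remains admissible when it is extended by zeros. Adding vectors can therefore only increase the trimming weights and the matrix $G$. This gives (iii).
\end{proof}

The second lemma replaces real weights by a small number of copies.

\begin{lemma}\label{lem:round}
Any weights $w_i\ge0$ on states $x_1,\dots,x_M\in E_t$ have a rounding satisfying \eqref{eq:round}.
\end{lemma}
\begin{proof}
By \cite[Theorem~3.1]{BSS}, for any vectors $y_i\in\R^p$ there are numbers $s_i\ge0$, at most $4p$ of them nonzero, such that $\sum y_iy_i^\top\preceq\sum s_iy_iy_i^\top\preceq9\sum y_iy_i^\top$. We apply this to $y_i=\sqrt{w_i}\,(u_t(x_i),1)\in\R^{q+1}$. The last coordinate gives $\sum s_iw_i\le9\sum w_i$. It remains to take $\lceil s_iw_i\rceil$ copies of $x_i$.
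\end{proof}

The last lemma is a relative deviation bound of Vapnik--Chervonenkis type for points that are not identically distributed. Let $\cS_t$ be the class of the sets $(S_1\cap S_2\cap S_3)\cup(S_4\cap S_5)$, where $S_l=\{f_l>0\}$ and $f_l$ is in the span of $1$, $g_t$, $C_t$, $V_t$ and the coordinates of $u_t$. For $z\ge0$ and $d$ as in \eqref{eq:errors},
\begin{align*}
\{d>z\}&=\{\theta\cdot u_t>V_t+z\}\cap\{1>V_t+z\},\\
\{d<-z\}&=\{\theta\cdot u_t<V_t-z\}\cap\{g_t<V_t-z\}.
\end{align*}
So $\cS_t$ contains the sets $\{|d|>z\}$ and $\{V_t-C_t>s,\ d>z\}$ used in Proposition~\ref{prop:pass}.

\begin{lemma}\label{lem:vc}
Let $U_1,\dots,U_M$, with $M\le N^2$, be independent random points of $E_t\cup\{\partial\}$, where $\partial$ stands for an absent point. Put $n(A)=\sum_i\ind_A(U_i)$ and $\pi(A)=\E[n(A)]$. If $c_1$ is large enough, then with probability at least $1-N^{-3}$,
\[
\pi(A)\le2n(A)+\kappa\quad\text{and}\quad n(A)\le2\pi(A)+\kappa\qquad\text{for all }A\in\cS_t .
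\]
\end{lemma}
\begin{proof}
The span contains the constants, so each indicator in the class is a pointwise limit of indicators with rational coefficients. The suprema below are therefore measurable. When $f$ ranges over a linear space of dimension $p$, the sets $\{f>0\}$ have at most $(l+1)^p$ traces on $l$ points \cite[Chapter~13]{DGL}. So $\cS_t$ has at most $\Gamma=(2M+1)^{5(q+4)}$ traces on $2M$ points.

Let $n'$ count the points of an independent copy $(U_i')$. By Jensen's inequality, both $\E\sup_A\mathrm e^{(\pi(A)-2n(A))/3}$ and $\E\sup_A\mathrm e^{(n(A)-2\pi(A))/3}$ are at most $\E\sup_A\mathrm e^{(n'(A)-2n(A))/3}$. We exchange each pair $(U_i,U_i')$ at random and bound the supremum by the sum over the traces. For a given trace, the pair $i$ contributes a mean factor $1$, $\mathrm e^{-1/3}$ or $(\mathrm e^{1/3}+\mathrm e^{-2/3})/2$, and none of these exceeds $1$. Both expectations are thus at most $\Gamma$. By Markov's inequality, the probability of failure is at most $2\Gamma\mathrm e^{-\kappa/3}$. Since $\kappa=c_1q\log N$, this is at most $N^{-3}$ for $c_1$ large.
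\end{proof}

\end{document}
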